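# The Network Cost of Multi-Agent Bandits Over Erdős–Rényi Random Networks Is a Hitting Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents that face $K$ arms with heterogeneous rewards and seek the arm with the best average mean. In each of $T$ rounds, every edge of a connected base graph $\mathcal G$ is available independently with probability $p$. Liu, Qiu, Yang and Xu (2025) bound the global regret by the centralized term $\mathcal O(\sum_{k:\Delta_k>0}\log T/\Delta_k)$ plus a network term $\mathcal O\big(\frac{N^2\log T}{p\lambda}+\frac{KN^2\log (NT)}{p}\big)$, where $\lambda$ is the algebraic connectivity of $\mathcal G$. They leave a lower bound on the network term open.

We reduce the network term to $\mathcal O(NK+Nh\log K)$, and each agent pays at most a $1/N$ share of the bound. Here $h$ is the maximum, over agents $i$ and sets of agents $B$, of $|B|/N$ times the expected time for $i$ to hear from some member of $B$. Conversely, for every base graph, every $p$ and every algorithm, some agent has regret at least $h/4$ on some instance. For fixed $K$, the network cost of individual regret is therefore $\Theta(h)$ on every network. This can be smaller than the flooding time by a factor of $\log N$. We also determine the network cost of global regret, for fixed $K$, on complete graphs, grids, bounded-degree expanders and cycles.

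## 1 Introduction

In a multi-agent multi-armed bandit (MA-MAB) problem, several agents repeatedly choose among the same arms and share what they observe. When rewards are heterogeneous, the value of an arm is the average of its local means (Zhu et al., 2021). No agent can estimate this value alone, so every agent depends on the network to find the best arm.

Networks are often unreliable. Xu and Klabjan (2023) studied the problem on classical Erdős–Rényi graphs with a large link probability. Liu et al. (2025) allowed any connected base graph $\mathcal G$ and any link probability $p\in(0,1]$. Their Theorem 5.3 bounds the global regret of Gossip Successive Elimination (GSE) by

$$
\mathcal O\Big(\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+\frac{N^2\log T}{p\lambda}+\frac{KN^2\log(NT)}{p}\Big).\tag{1}
$$

To our knowledge, this is the best published bound for the model.

The first term of (1) is the regret of a centralized learner, and Liu et al. prove a lower bound of that order. They have no lower bound for the other two terms. They argue informally that a cycle should cost $N^2/p$ and leave a formal characterization to future work. One might expect the true cost to be the time needed to flood a message through the network. However, an agent can estimate an average from a representative sample, without hearing from everyone. We therefore ask: *which property of $\mathcal G$ and $p$ determines the regret caused by the network?*

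**Contribution.** For individual regret, the answer is the hitting time $h$ defined in (2).

On the algorithmic side, we introduce Revocable Successive Elimination (RSE). It turns an averaging protocol into a bandit algorithm whose network term does not depend on $T$. The protocol may be biased and may fail at some agents.

On the analytical side, we prove three results.

1. Each agent can achieve regret $\mathcal O\big(\frac1N\sum_k\frac{\log T}{\Delta_k}+K+h\log K\big)$. The main step shows that, on every base graph, an agent can estimate a network average to accuracy $\varepsilon$ with confidence $1-\delta$ in $\mathcal O(h/\varepsilon+h\log(1/\delta))$ rounds.
2. Every algorithm has an instance on which some agent pays $h/4$. We also prove global lower bounds, including $\Omega(N^2/p)$ for the cycle.
3. RSE already improves (1) when run with ordinary gossip and only the inputs of GSE.

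The protocol that attains $h$ uses knowledge of $\mathcal G$, long messages, and weights that we do not compute efficiently. The gossip version has none of these requirements.

## 2 Related Works

**Distributed averaging and hitting times.** Spectral bounds for randomized gossip go back to Boyd et al. (2006). Our gossip estimate is their second-moment argument, which Achddou et al. (2024) and Liu et al. (2025) also use. Haeupler et al. (2018) approximate quantiles faster than flooding under uniform gossip on the complete graph. One of their algorithms doubles the number of samples in each round. We borrow this doubling idea, but on a general graph we must handle samples that are biased and dependent.

The quantity $h$ is modeled on the parameter $\max_{x,B}\pi(B)\mathbb E_x\tau_B$, which Aldous (1982) proved equivalent to the mixing time of a reversible Markov chain; see also Oliveira (2012) and Peres and Sousi (2015). Our process is a growing set, the growth model of Richardson (1973). Our proof also uses the approachability argument of Blackwell (1956).

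**Distributed multi-agent multi-armed bandit.** With homogeneous rewards, Martínez-Rubio et al. (2019) obtain centralized regret plus a spectral term by using observations only after they have mixed. Barnea et al. (2025) give individual bounds that do not depend on the graph. With heterogeneous rewards on a fixed graph, Zhu et al. (2021) prove logarithmic regret, and Zhang et al. (2025) obtain a near-optimal leading term by elimination. Yi and Vojnović (2023) and Qiu et al. (2026) treat adversarial rewards. As in Yi and Vojnović (2023), our lower bounds place the useful information at distant agents.

Two recent papers extend the random-graph model in other directions. Wang and Xu (2026) study vector rewards, with a network term of order $N^3\log T$. Peng (2026) studies nonstationary rewards, with upper bounds in terms of a high-probability flooding time and a propagation lower bound on a broom graph. Neither characterizes the network cost on a given base graph.

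RSE builds on successive elimination (Even-Dar et al., 2006). Allowing discarded arms to return is familiar from bandits with corruptions (Gupta et al., 2019). A factor of $\log K$ on a delay appears in Lancewicki et al. (2021).

## 3 Setting and Notations

**General Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\bar f=\frac1N\sum_jf_j$ for $f\in\mathbb R^N$. Throughout, $N,K,T\ge2$. Implied constants are absolute unless stated otherwise.

The base graph $\mathcal G$ is undirected and connected, with vertex set $\mathcal V=[N]$ and diameter $D$. The second smallest eigenvalue of its Laplacian $\operatorname{Lap}(\mathcal G)$ is $\lambda$. We let $\Lambda$ be any known upper bound on the largest eigenvalue, such as $N$ or twice the maximum degree.

**Multi-Agent Multi-armed Bandit.** In round $t$, agent $i$ pulls an arm $A_i(t)\in[K]$ and observes an independent reward in $[0,1]$, drawn from a fixed distribution with mean $\mu_{i,A_i(t)}$. It then exchanges one message with each of its neighbors in a random graph $\mathcal G_t$.

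**Assumption 3.1** (Erdős–Rényi Random Graph). Each edge of $\mathcal G$ belongs to $\mathcal G_t$ with probability $p\in(0,1]$, independently across edges and rounds and independently of the rewards.

This assumption holds throughout. Let $\mu_k=\frac1N\sum_j\mu_{j,k}$ and $\Delta_k=\max_{k'}\mu_{k'}-\mu_k$. The individual and global regrets are

$$
\mathrm{Reg}_{i,T}=\mathbb E\sum_{t=1}^T\Delta_{A_i(t)},\qquad \mathrm{Reg}_T=\sum_{i\in[N]}\mathrm{Reg}_{i,T}.
$$

**Hitting Times.** For $B\subseteq\mathcal V$, put $R_0(B)=B$, and let $R_t(B)$ consist of $R_{t-1}(B)$ and its neighbors in $\mathcal G_t$. We abbreviate $R_t(\{i\})$ to $R_t(i)$. Agent $i$ can first hear from $B$ at time $\tau(B,i)=\min\{t\ge0:i\in R_t(B)\}$. The set of agents it can hear from in $t$ rounds is $H_i(t)=\{j:i\in R_t(j)\}$. Define

$$
h=\max_{i\in\mathcal V}\ \max_{\emptyset\ne B\subseteq\mathcal V}\frac{|B|}{N}\,\mathbb E\,\tau(B,i),
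\qquad
\tau_{\max}=\max_{i,j\in\mathcal V}\mathbb E\,\tau(\{j\},i).\tag{2}
$$

Flooding from the worst source takes at least $\tau_{\max}$ rounds in expectation. Lemma A.6 shows that $h\le\tau_{\max}\le D/p$ and $\tau_{\max}=\mathcal O(h\log N)$. The factor $\log N$ is attained on the complete graph with $p\le1/N$.

## 4 Algorithm: Revocable Successive Elimination

RSE communicates only through an averaging protocol. In such a protocol, each agent $j$ starts with an input $f_j\in[0,1]$, and after $n$ rounds each agent $i$ outputs a number $z_i$.

**Definition 4.1.** A protocol has *parameters $(\gamma,\gamma_0)$* if

$$
\mathbb P\big(|z_i-\bar f|>\gamma/n\big)\le e^{-n/\gamma}\tag{3}
$$

for all $n\ge\max\{\gamma,\gamma_0\}$, all $f\in[0,1]^N$ and all $i$. It has these parameters *on average* if (3) holds after averaging its left side over $i$.

We use three protocols.

- **Polling.** Agents forward every pair $(j,f_j)$ they have seen. Agent $i$ outputs $\langle w(H_i(n)),f\rangle$, where $w(S)$ is a probability vector supported on $S$. Its rule $w$ is chosen in advance to minimize
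$$
\max_{f\in[0,1]^N}\mathbb E\big(|\langle w(H_i(n)),f\rangle-\bar f|-\varepsilon\big)_+^2.\tag{4}
$$
Here $\varepsilon=\gamma/(2n)$ and $\gamma=C_0h$ for an absolute constant $C_0$.
- **Gossip.** Starting from $z=f$, each round performs the update $z\leftarrow W_tz$, where $W_t=I-\operatorname{Lap}(\mathcal G_t)/(2+p\Lambda)$.
- **Flooding.** Agents forward pairs as in polling, and agent $i$ outputs the unweighted mean over $H_i(n)$.

Given a protocol with parameters $(\gamma,\gamma_0)$, set

$$
n_0=\lceil K+\gamma_0+4\gamma\log(2K)\rceil,\qquad n_m=2^mn_0,\qquad \eta_m=\frac{\gamma}{n_m},\qquad c(s)=\sqrt{\frac{\log T}{Ns}}.
$$

Let $\mathcal L_m=\{1,2,4,\dots\}\cap[n_0/(2K),n_m]$, and let $\hat\mu_{i,k}(s)$ be the mean of the first $s$ rewards of agent $i$ from arm $k$.

**Algorithm 1: Revocable Successive Elimination for agent $i$**

*Input:* $N$, $K$, $T$ and an averaging protocol with its parameters.

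*Initialization:* $\mathcal S_{i,0}=[K]$.

*For epochs $m=0,1,\dots$, until round $T$:*

1. For $2n_m$ rounds, pull the arms of $\mathcal S_{i,m}$ in cyclic order.
2. After the first $n_m$ of these rounds, form two inputs for each $k\in[K]$ and $s\in\mathcal L_m$:
$$
(Y^-_{i,k,s},Y^+_{i,k,s})=\begin{cases}(\hat\mu_{i,k}(s),\hat\mu_{i,k}(s))&\text{if $i$ has pulled $k$ at least $s$ times},\\(0,1)&\text{otherwise.}\end{cases}
$$
3. During the remaining $n_m$ rounds, run the protocol on all these inputs in parallel, obtaining outputs $z^\pm_{i,k,s}$.
4. Compute
$$
\hat U_{i,k}=\min_{s\in\mathcal L_m}\{z^+_{i,k,s}+c(s)\},\qquad \hat L_{i,k}=\max_{s\in\mathcal L_m}\{z^-_{i,k,s}-c(s)\}.
$$
5. Set $\mathcal S_{i,m+1}=\{k\in[K]:\max_{k'}\hat L_{i,k'}-\hat U_{i,k}\le6\eta_m\}$. If this set is empty, use $[K]$.

Step 5 rebuilds the active set from all arms, so an agent can recover from a failed run of the protocol. Step 2 keeps such a failure from misleading the others. If a fraction $\phi$ of the agents skip an arm, its pooled confidence interval widens by at most $\phi$ and remains valid. The protocol therefore does not need a failure probability of order $1/(NT)$, which is why no factor $\log(NT)$ enters the network term.

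## 5 Regret Analyses

We first state the upper bounds and then the lower bounds. The proofs are in Appendix B.

### 5.1 Upper Bound

The first lemma gives the guarantees of the three protocols. Put $\rho=(2+p\Lambda)/(p\lambda)$.

**Lemma 5.1.** *There is an absolute constant $C_0$ such that, for every $\mathcal G$ and $p$:*

*(a) polling has parameters $(C_0h,0)$;*

*(b) gossip has parameters $(3\rho,0)$ on average;*

*(c) flooding has parameters $(16/p,2D/p)$.*

Part (a) is the main technical result. The definition of $h$ lets an agent draw one sample with bias $\varepsilon$ in $\mathcal O(h/\varepsilon)$ rounds. Drawing $\varepsilon^{-2}$ such samples in sequence would take $h/\varepsilon^3$ rounds, which is too slow. We show instead that every $\mathcal O(h)$ rounds double the number of places from which samples can be drawn in parallel. Doubling can be obstructed when many of these searches collide. In that case the symmetry of the links implies, with high probability, that a constant fraction of all agents has already been reached.

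The second lemma converts an averaging guarantee into a regret bound.

**Lemma 5.2.** *If the protocol has parameters $(\gamma,\gamma_0)$, then every agent $i$ running RSE satisfies*

$$
\mathrm{Reg}_{i,T}=\mathcal O\Big(\sum_{k:\Delta_k>0}\frac{\log T}{N\Delta_k}+K+\gamma_0+\gamma\log K\Big).
$$

*If the protocol has these parameters on average, the same bound holds for $\mathrm{Reg}_T/N$.*

Together, the two lemmas give our main theorem.

**Theorem 5.3.** *For every connected base graph and every $p\in(0,1]$, RSE with polling satisfies*

$$
\mathrm{Reg}_T\le N\max_i\mathrm{Reg}_{i,T}=\mathcal O\Big(\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+NK+Nh\log K\Big).
$$

*With flooding, the same holds with $(D+\log K)/p$ in place of $h\log K$. With gossip,*

$$
\mathrm{Reg}_T=\mathcal O\Big(\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+NK+\frac{N(1+p\Lambda)\log K}{p\lambda}\Big).
$$

For the standard topologies, the two efficient protocols suffice.

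**Corollary 5.4.** *RSE has global regret $\mathcal O(\sum_{k:\Delta_k>0}\log T/\Delta_k+NK+\Xi)$, with $\Xi$ as follows. For expanders, the constant depends on the degree bound and on the lower bound for $\lambda$.*

| Base graph | Network term of Liu et al. (2025) | $\Xi$ | Protocol |
|---|---|---|---|
| Complete | $KN\log T/p$ | $(N+1/p)\log K$ | gossip |
| $\sqrt N\times\sqrt N$ grid | $N^2(K+N)\log T/p$ | $N(\sqrt N+\log K)/p$ | flooding |
| Bounded-degree expander | $KN^2\log T/p$ | $N\log K/p$ | gossip |
| Cycle | $N^2(K+N^2)\log T/p$ | $N(N+\log K)/p$ | flooding |

**Remark 5.5** (Comparison of Regret Bounds). For $T<K$, the bound (1) is no better than the trivial bound $NT$. For $T\ge K$, each bound in Theorem 5.3 implies (1). With polling, the spectral term disappears, and the remaining network term is at most $NK+ND\log K/p$.

With gossip and $\Lambda=N$, RSE needs only the inputs of GSE. Its network term is then $\mathcal O\big(NK+(N/p+N^2)\log K/\lambda\big)$. Its messages contain $\mathcal O(K\log T)$ real numbers, compared with $\mathcal O(K)$ for GSE.

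**Remark 5.6** (Regret and Communication Trade-off). On the complete graph, the network term of GSE grows like $1/p$ over the whole range of $p$. Ours has the same order for all $p\in[1/N,1]$. One contact per agent per round, on average, gives the same guarantee as full communication.

### 5.2 Lower Bound

The following bounds apply to all algorithms. The agents may know $\mathcal G$, $p$ and $T$, share random bits, and send messages of any length. All the hard instances have deterministic rewards.

**Theorem 5.7.** *Fix $\mathcal G$, $p$, $K\ge2$, $T\ge2\tau_{\max}$ and an algorithm.*

*(a) There is an instance, with all positive gaps $\Omega(1/\log N)$, on which $\max_i\mathrm{Reg}_{i,T}\ge h/4$.*

*(b) For each nonempty $B\subseteq\mathcal V$, there is an instance, with all positive gaps equal to $|B|/N$, on which*
$$
\mathrm{Reg}_T\ge\frac{|B|}{4N}\sum_{i}\mathbb E\,\tau(B,i).
$$

*(c) There are instances with all positive gaps $\Omega(1)$ on which $\mathrm{Reg}_T$ is $\Omega(N+1/p)$ for the complete graph, $\Omega(N^{3/2}/p)$ for the grid, and $\Omega(N^2/p)$ for the cycle.*

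*(d) If $\mathcal G$ has maximum degree at most $d$ and $K\le N$, there is an instance with all positive gaps $\Omega(1)$ on which $\mathrm{Reg}_T=\Omega_d(N\log K/p)$.*

**Remark 5.8** (Comparison with Upper Bounds). Fix $K$ and a constant $C$. Suppose an algorithm guarantees
$$
\mathrm{Reg}_{i,T}\le C\sum_{k:\Delta_k>0}\frac{\log T}{N\Delta_k}+X(\mathcal G,p)
$$
for all agents, instances and horizons. Apply part (a) with $T=\lceil2\tau_{\max}\rceil=\mathcal O(h\log N)$. This gives

$$
X(\mathcal G,p)\ge\frac h4-\mathcal O\Big(\frac{CK\log N\,\log(2+h\log N)}{N}\Big).
$$

The right side is $(1/4-o(1))h$ as $N\to\infty$ or $h\to\infty$, uniformly over base graphs. Theorem 5.3 achieves $X=\mathcal O(h)$ for fixed $K$, because $h\ge1/2$.

For global regret, parts (c) and (d) match the term $\Xi$ of Corollary 5.4 in $N$, $p$ and $K\le N$ on grids, expanders and cycles. On the complete graph they match it up to the factor $\log K$.

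## 6 Conclusion and Future Work

For a fixed number of arms, the worst agent in an Erdős–Rényi network pays $\Theta(h)$ beyond its share of the centralized regret. This cost does not grow with the horizon, and it can be smaller than the flooding time.

Three questions remain. First, we do not determine the dependence on $K$ for every graph: the factor $\log K$ and the additive $K$ separate Theorem 5.3 from Theorem 5.7(a). Second, our characterization on every graph concerns individual regret, and we match global regret only on the families in Corollary 5.4. Third, the polling weights solve a convex program of exponential size. It would be useful to attain $h$ efficiently and with short messages.

## A Auxiliary results

The sets $R_t(S)$ form a Markov chain that is increasing in $t$ and monotone in $S$. We use three facts about it.

**(F1)** $R_{s+t}(S)$ contains the union of independent copies of $R_s(S)$ and $R_t(S)$. To see this, restart from $S$ after round $s$.

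**(F2)** $H_i(t)$ has the same law as $R_t(i)$. Indeed, $j\in H_i(t)$ exactly when some path from $j$ to $i$ has its edges active at strictly increasing rounds of $[t]$. Reversing the order of $\mathcal G_1,\dots,\mathcal G_t$ reverses these paths and preserves the law of the graphs.

**(F3)** For nonempty $B$ and $t\ge1$, (F2) and Markov's inequality give
$$
\mathbb P(R_t(i)\cap B=\emptyset)=\mathbb P(i\notin R_t(B))\le\frac{hN}{|B|\,t}.
$$

Taking $B=\mathcal V\setminus\{i\}$ in (2) shows that $h\ge1/2$. Put

$$
\beta=2^{-16},\qquad t_1=\lceil32h\rceil,\qquad t_2=\lceil2h/\beta\rceil.
$$

Both $t_1$ and $t_2$ are $\mathcal O(h)$. Call a set of agents *large* if it has at least $\beta N$ elements, and *small* otherwise. By (F3), a large set reaches any given agent within $t_2$ rounds with probability at least $1/2$.

The first lemma is the standard representation of the growth process by first-passage percolation.

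**Lemma A.1.** *Give independent geometric weights, with parameter $p$ and support $\{1,2,\dots\}$, either to the edges of $\mathcal G$ or to both orientations of each edge. In either case, the set of vertices at weighted distance at most $t$ from $S$ has the law of $R_t(S)$.*

*Proof.* Condition on the balls of radii $0,\dots,t$ around $S$. Consider an edge from a vertex $u$ in the last ball to a vertex outside it. The conditioning says only that its weight exceeds $t-\operatorname{dist}(S,u)$. By memorylessness, these edges are crossed at time $t+1$ independently with probability $p$. This is the transition rule of $R_t(S)$. ∎

The next lemma is a coupling in the style of Strassen (1965).

**Lemma A.2.** *For each agent $x$, the set $R_{t_1}(x)$ can be coupled with a uniform $J\in\mathcal V$ so that $\mathbb P(J\in R_{t_1}(x))\ge31/32$.*

*Proof.* Build a flow network. Join a source to each set $S$ with capacity $\mathbb P(R_{t_1}(x)=S)$. Join each $S$ to its elements with infinite capacity, and each agent to a sink with capacity $1/N$.

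Consider a finite cut, and let $B$ be the set of agents on its sink side. By (F3), its capacity is at least

$$
\mathbb P(R_{t_1}(x)\cap B\ne\emptyset)+1-\frac{|B|}N\ \ge\ 1-\frac{|B|}N\mathbb P(R_{t_1}(x)\cap B=\emptyset)\ \ge\ 1-\frac h{t_1}.
$$

The max-flow min-cut theorem gives a flow of value at least $31/32$. This flow is a partial coupling supported on pairs with $J\in S$. Couple the remaining mass arbitrarily. ∎

We now embed many independent searches in a single run of the process.

**Lemma A.3.** *Let $t\ge1$ and let $b$ be a positive multiple of $4$. There is a function $q:\mathcal V^b\to[0,1]$ with $N^{-b}\sum_xq(x)\le8^{-b}$ such that the following holds. For every $S\subseteq\mathcal V$ and $x\in S^b$, one can jointly construct a set $S'$ with the law of $R_{4t}(S)$, a filtration $(\mathcal F_r)$, sets $Q_1,\dots,Q_b$, and a label "clean" or "unclean" for each $r\in[b]$, such that:*

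*(i) $Q_r$ and the label of $r$ are $\mathcal F_r$-measurable, and given $\mathcal F_{r-1}$, the set $Q_r$ has the law of $R_t(x_r)$;*

*(ii) if $r$ is clean, then $Q_r\subseteq S'$;*

*(iii) the probability that $S'$ is small and at least $b/4$ indices are unclean is at most $q(x)$.*

*Proof.* Attach to each edge an independent sequence of Bernoulli($p$) coins. Let its weight $\omega$ be the position of the first success. Give its two orientations the weights obtained in the same way from the odd subsequence and from the even subsequence. The oriented weights are independent and geometric, and $\omega$ is at most twice either of them.

Write $B_\omega(\cdot,\cdot)$ for balls in the symmetric metric $d_\omega$ defined by $\omega$. Put $S'=B_\omega(S,4t)$, which has the required law by Lemma A.1. Let $\vec B_r$ be the ball of radius $t$ from $x_r$ under the oriented weights. Then $\vec B_r\subseteq B_\omega(x_r,2t)\subseteq S'$.

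Dijkstra's algorithm finds an oriented ball by querying the outgoing weights of the vertices in that ball, one vertex at a time and each vertex once. Run it with radius $t$ from $x_1,\dots,x_b$ in turn.

Answer the queries of search $r$ with the true weights until it first queries a vertex whose true weights were given to an earlier search. If this happens, label $r$ unclean, and answer that query and all later queries of this search with fresh independent weights. Otherwise label $r$ clean. Let $Q_r$ be the output of search $r$, and let $\mathcal F_r$ be generated by the answers to the first $r$ searches.

Every answer consists of variables that have not been examined before, so Lemma A.1 gives (i). A clean search returns $\vec B_r$, which gives (ii).

Suppose $r$ is unclean. The vertex at which it became unclean lies in $\vec B_r$, and also in $\vec B_{r'}$ for some $r'<r$. Hence $d_\omega(x_r,x_{r'})\le4t$, so

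$$
x_r\in B_\omega(\{x_1,\dots,x_{r-1}\},4t).\tag{5}
$$

Define $q(x)$ as the probability that $B_\omega(\{x_1,\dots,x_b\},4t)$ is small and (5) holds for at least $b/4$ indices. This ball is contained in $S'$, so (iii) holds.

To bound the average of $q$, fix $\omega$ and a set of $b/4$ indices. Reveal a uniform $x\in\mathcal V^b$ one entry at a time. At each of the chosen indices, the conditional probability that the ball in (5) is small and contains $x_r$ is at most $\beta$. A union bound over index sets gives $N^{-b}\sum_xq(x)\le2^b\beta^{b/4}=8^{-b}$. ∎

We will work with random tuples that may be undefined. Adapting a term of Talagrand (2010), call such a $b$-tuple $X$ *spread* if $\mathbb P(X=x)\le(4/N)^b$ for every $x\in\mathcal V^b$. For a spread tuple,

$$
\mathbb E\big[q(X);\ X\text{ is defined}\big]\le4^b8^{-b}=2^{-b}.\tag{6}
$$

**Lemma A.4.** *Let $b_0$ be a positive multiple of $32$, let $g\ge0$ be an integer, and put $t=(2b_0+16g)t_1$. For each $i$, the set $R_t(i)$ can be coupled with a spread tuple $X$ of length $2^gb_0$ whose entries, when defined, lie in $R_t(i)$, so that*

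$$
\mathbb P\big(X\text{ is undefined and }R_t(i)\text{ is small}\big)\le5e^{-b_0/32}.
$$

*Proof.* Call the displayed event a failure. We construct the coupling by induction on $g$.

For $g=0$, restart from $i$ in each of $2b_0$ windows of length $t_1$, and apply Lemma A.2 independently to each window. This gives $2b_0$ independent uniform agents. Each is reached in its own window with probability at least $31/32$, independently of the others. Let $X$ list the first $b_0$ that are reached, if there are that many. Then
$$
\mathbb P(X=x)\le\binom{2b_0}{b_0}N^{-b_0}\le(4/N)^{b_0}.
$$
By Hoeffding's inequality, $X$ is undefined with probability at most $e^{-b_0/32}$.

For the inductive step, let $S$ be the current set and $X$ the current spread tuple, of length $b$. Condition on $(S,X)$. If $X$ is undefined, run the chain for $16t_1$ rounds to obtain $S'$, and leave the next tuple $X'$ undefined. Otherwise apply Lemma A.3 to $(S,X)$ with radius $4t_1$ and fresh randomness. In both cases $S'$ has the conditional law of $R_{16t_1}(S)$. By the Markov property, it has the required unconditional law.

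Suppose $X$ is defined. By (F1) and Lemma A.2, the law of $Q_r$ can be coupled with four independent uniform agents that all lie in $Q_r$ with probability at least $7/8$. Draw these four agents from their conditional law given $Q_r$, using fresh randomness for each $r$. The sets $Q_r$ are independent by (i), so the $4b$ agents drawn are independent and uniform.

Call $r$ *good* if it is clean and its four agents lie in $Q_r$. If at least $b/2$ indices are good, let $X'$ concatenate the agents of the first $b/2$ good indices. Otherwise leave $X'$ undefined. The entries of $X'$ lie in $S'$ by (ii). A union bound over the selected indices gives

$$
\mathbb P(X'=x')\le\binom b{b/2}N^{-2b}\le(4/N)^{2b}.
$$

Thus $X'$ is a spread tuple of length $2b$.

By Hoeffding's inequality, at least $3b/4$ of the sets $Q_r$ contain their four agents, except with probability $e^{-b/32}$. If in addition fewer than $b/4$ indices are unclean, then $X'$ is defined. Since $S\subseteq S'$, property (iii) and (6) show that this step increases the failure probability by at most $e^{-b/32}+2^{-b}\le2e^{-b/32}$.

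With $y=e^{-b_0/32}\le1/2$, the total failure probability is at most $y+2\sum_{a\ge0}y^{2^a}\le5y$. ∎

A spread tuple can still have constant bias. The next lemma reduces the bias to $\varepsilon$ with one more round of parallel searches.

**Lemma A.5.** *There is an absolute constant $C_1$ such that the following holds for all $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $i\in\mathcal V$. If $n\ge C_1h(1/\varepsilon+\log(1/\delta))$, then the minimum of (4) over rules $w$ is at most $\delta$.*

*Proof.* **Reduction to a prior.** The expectation in (4) is convex in $f$, so we may restrict to $f\in\{0,1\}^N$. It is also continuous and convex in $w$, which ranges over a finite product of simplices. For a distribution $\nu$ on $\{0,1\}^N$, define

$$
\Psi(S)=\min_{w}\ \mathbb E_{f\sim\nu}\big(|\langle w,f\rangle-\bar f|-\varepsilon\big)_+^2,
$$

where the minimum is over probability vectors supported on $S$.

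For a continuous convex–concave function on a product of compact convex sets, the minimum and maximum can be exchanged (Sion, 1958). By this and (F2), it suffices to prove $\mathbb E\Psi(R_n(i))\le\delta$ for each fixed $\nu$. Note that $\Psi$ decreases as $S$ grows. Uniform weights on $S$ have error at most $1-|S|/N$, so

$$
0\le\Psi(S)\le1-|S|/N.\tag{7}
$$

**Approachability.** Define functions $v_j(f)=f_j-\bar f$, and take inner products and norms with respect to $\nu$. We have $|v_j|\le1$ and $\sum_jv_j=0$ pointwise.

We will accept agents one at a time, allowing repetitions. After $a$ acceptances, let $\sigma_a$ be the sum of the corresponding functions $v_j$. Define the residual and the *target set* by

$$
u_a=\operatorname{sgn}(\sigma_a)\,(|\sigma_a|-a\varepsilon)_+,\qquad \mathcal T_a=\{j:\langle v_j,u_a\rangle\le\varepsilon\|u_a\|_1\}.
$$

If $\|u_a\|_1=0$, then $\mathcal T_a=\mathcal V$. Otherwise the numbers $\langle v_j,u_a\rangle/\|u_a\|_1$ lie in $[-1,1]$ and sum to zero. Hence $0\ge-|\mathcal T_a|+\varepsilon(N-|\mathcal T_a|)$. In both cases $|\mathcal T_a|\ge\varepsilon N/2$.

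Suppose the next accepted agent $j$ lies in $\mathcal T_a$. Pointwise, $|u_{a+1}|$ is the distance from $\sigma_a+v_j$ to the interval $[-(a+1)\varepsilon,(a+1)\varepsilon]$. This interval contains $\sigma_a-u_a+\varepsilon\operatorname{sgn}u_a$. Therefore

$$
\|u_{a+1}\|_2^2\le\|u_a+v_j-\varepsilon\operatorname{sgn}u_a\|_2^2
\le\|u_a\|_2^2+2\big(\langle v_j,u_a\rangle-\varepsilon\|u_a\|_1\big)+4\le\|u_a\|_2^2+4.
$$

If a set $S$ contains $a\ge1$ agents accepted in this way, their empirical distribution gives

$$
\Psi(S)\le\|u_a\|_2^2/a^2\le4/a.\tag{8}
$$

**Hitting the targets in parallel.** Apply Lemma A.4 with $b_0=32\lceil\log(28/\delta)\rceil$ and $g=\lceil\log_2(1/\delta)\rceil$. This gives a set $S$ and a spread tuple $X$ of length $b\ge32/\delta$. Put $t=\lceil16h/\varepsilon\rceil$. If $X$ is defined, apply Lemma A.3 to $(S,X)$ with radius $t$ to obtain $S'$. Otherwise obtain $S'$ by running the chain for $4t$ rounds.

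When $X$ is defined, process the searches in order. If search $r$ is clean and $Q_r$ meets the current target set, accept the least element of the intersection. All accepted agents lie in $S'$.

The target set facing search $r$ is $\mathcal F_{r-1}$-measurable and has at least $\varepsilon N/2$ elements. By (i) and (F3), $Q_r$ meets it with conditional probability at least $7/8$. The number of searches that meet their targets thus stochastically dominates $\mathrm{Bin}(b,7/8)$. It is at least $3b/4$ except with probability $e^{-b/32}$.

Combine this with Lemma A.4, property (iii) and (6). Outside an event of probability at most

$$
5e^{-b_0/32}+e^{-b/32}+2^{-b}\le7e^{-b_0/32}\le\delta/4,
$$

either $S'$ is large or there are at least $b/2$ acceptances. In the second case, (8) gives $\Psi(S')\le8/b\le\delta/4$.

**Finishing from a large set.** Run the chain for $\lceil\log_2(4/\delta)\rceil t_2$ more rounds to obtain $S''$. If $S'$ is large, (F1) and (F3) show that each agent is missing from $S''$ with conditional probability at most $\delta/4$. By (7), the conditional expectation of $\Psi(S'')$ is then at most $\delta/4$.

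Adding the three contributions gives $\mathbb E\Psi(S'')\le3\delta/4$. The set $S''$ has the law of $R_{n'}(i)$, where

$$
n'=(2b_0+16g)t_1+4t+\lceil\log_2(4/\delta)\rceil t_2=\mathcal O\big(h(1/\varepsilon+\log(1/\delta))\big).
$$

Monotonicity of $\Psi$ extends the bound to all $n\ge n'$. ∎

**Lemma A.6.**

*(a) $h\le\tau_{\max}\le D/p$ and $\tau_{\max}=\mathcal O(h\log N)$.*

*(b) If $\mathcal G$ has maximum degree at most $d$ and $i$ is at graph distance at least $r\ge1$ from $B$, then $\mathbb E\tau(B,i)\ge r/(4edp)$.*

*(c) On the complete graph, $h=\Theta(1+1/(Np))$ and $\tau_{\max}\ge\log N/(4Np)$.*

*Proof.* (a) The first inequality follows from monotonicity in $B$. The second follows by waiting for the edges of a shortest path one after another.

For the last bound, apply Lemma A.4 with $b_0=128$ and $g=\lceil\log_2N\rceil$. The tuple has length $b\ge128N$. Since it is spread, its entries all lie in some small set with probability at most $2^N(4\beta)^b\le1/10$. Hence $R_t(i)$ is large with probability at least $1-5e^{-4}-1/10\ge3/4$, where $t=\mathcal O(h\log N)$. Any given agent is thus reached within $t+t_2$ rounds with probability at least $3/8$. By (F1), the expected time to reach it is at most $8(t+t_2)/3$.

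(b) If $\tau(B,i)\le t$, some walk of $r$ edges ending at $i$ is active at strictly increasing rounds of $[t]$. This has probability at most $d^r\binom trp^r\le(edpt/r)^r$. For $t=\lfloor r/(2edp)\rfloor$ the bound is at most $1/2$, so $\mathbb E\tau(B,i)\ge(t+1)/2$.

(c) Using only the edges between $B$ and $i$ gives $\mathbb E\tau(B,i)\le(1-(1-p)^{|B|})^{-1}\le1+1/(p|B|)$. Hence $h\le1+1/(Np)$. For the lower bound on $h$, take $B=\mathcal V\setminus\{i\}$ in (b) and recall that $h\ge1/2$.

Finally, $\mathbb E|R_t(i)|\le(1+Np)^t\le\sqrt N$ for $t=\lfloor\log N/(2Np)\rfloor$. By symmetry, a given $j\ne i$ is reached by then with probability at most $(\sqrt N-1)/(N-1)\le1/2$. Thus $\tau_{\max}\ge(t+1)/2$. ∎

## B Omitted details in Section 5

**Proof of Lemma 5.1.** (a) Take $C_0=7C_1$ and $\gamma=C_0h$. For $n\ge\gamma$, put $\varepsilon=\gamma/(2n)$ and $\delta=\varepsilon^2e^{-n/\gamma}$. Then

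$$
\frac1\varepsilon+\log\frac1\delta=\frac{3n}\gamma+2\log\frac{2n}\gamma\le\frac{7n}{\gamma}=\frac n{C_1h},
$$

so Lemma A.5 applies. Markov's inequality gives $\mathbb P(|z_i-\bar f|>2\varepsilon)\le\delta/\varepsilon^2=e^{-n/\gamma}$.

(b) Write $\mathsf L=\operatorname{Lap}(\mathcal G)$ and $\alpha=1/(2+p\Lambda)$. The Laplacian of a single edge has square equal to twice itself. Independence of the edges therefore gives

$$
\mathbb E\operatorname{Lap}(\mathcal G_t)^2=p^2\mathsf L^2+2p(1-p)\mathsf L\preceq(p/\alpha)\mathsf L.
$$

It follows that $\mathbb EW_t^2\preceq I-\alpha p\mathsf L$. Each $W_t$ is symmetric and fixes the all-ones vector, and $\alpha p\lambda=1/\rho$. After $n$ rounds we thus have $\frac1N\sum_i\mathbb E(z_i-\bar f)^2\le e^{-n/\rho}$. For $\gamma=3\rho$, Markov's inequality bounds the average failure probability by $(n/\gamma)^2e^{-3n/\gamma}\le e^{-n/\gamma}$.

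(c) Let $n\ge2D/p$ and $\gamma=16/p$. Following a shortest path and applying the Chernoff bound gives
$$
\mathbb P(j\notin H_i(n))\le\mathbb P(\mathrm{Bin}(n,p)<D)\le e^{-np/8}=e^{-2n/\gamma}.
$$
The error is at most $1-|H_i(n)|/N$. By Markov's inequality, it exceeds $\gamma/n$ with probability at most $(n/\gamma)e^{-2n/\gamma}\le e^{-n/\gamma}$. ∎

**Proof of Lemma 5.2.** Let $0,\dots,M$ be the epochs that begin by round $T$, and put $\ell=(\log T)/N$. Draw in advance a sequence of rewards for each agent and arm, so that $\hat\mu_{j,k}(s)$ is defined for all $s$. Let $E$ be the event that

$$
\Big|\frac1N\sum_j\hat\mu_{j,k}(s)-\mu_k\Big|\le c(s)\qquad\text{for all }k\in[K],\ s\in[T].
$$

Hoeffding's inequality gives $\mathbb P(E^c)\le2K/T$. Thus $E^c$ contributes at most $2K$ to each agent's regret.

**Averaging failures.** Call an agent *accurate for epoch $m+1$* if all its outputs in epoch $m$ are within $\eta_m$ of the exact averages. Every agent is accurate for epoch $0$. Let $\phi_m$ be the fraction of agents that are inaccurate for epoch $m$.

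In epoch $m$ there are $2K|\mathcal L_m|\le2K(m+2+\log_2K)\le2K^2(m+2)$ input vectors. They are fixed before the graphs used to average them are drawn. By (3), a given agent is inaccurate for epoch $m+1$ with probability at most

$$
\delta_m=2K^2(m+2)e^{-n_m/\gamma}\le(m+2)e^{-n_m/(2\gamma)},
$$

where we used $n_m/\gamma\ge2^{m+2}\log(2K)$. The same inequality gives

$$
\sum_{m\ge0}n_{m+1}\delta_m=\mathcal O(\gamma).\tag{9}
$$

Each agent therefore has expected regret $\mathcal O(\gamma)$ in the epochs for which it is inaccurate. Also, $\mathbb E\sum_mn_m\phi_m=\mathcal O(\gamma)$. If the protocol has its parameters only on average, the second conclusion is unchanged and the first holds after averaging over agents.

It remains to bound, on $E$, the regret of an agent in the epochs for which it is accurate.

**Nested sets of arms.** For $m<M$, let $U_k(m)$ and $L_k(m)$ be the bounds of step 4 computed from the exact averages. Put $\Gamma_k(m)=\max_{k'}L_{k'}(m)-U_k(m)$.

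As $m$ grows, $\mathcal L_m$ grows, each $Y^+$ can only decrease, and each $Y^-$ can only increase. Thus $\Gamma_k(m)$ is nondecreasing in $m$. Since $Y^-_{j,k,s}\le\hat\mu_{j,k}(s)\le Y^+_{j,k,s}$, on $E$ we have $L_k(m)\le\mu_k\le U_k(m)$. Hence $\Gamma_k(m)\le\Delta_k$. Define

$$
\mathcal A_0=[K],\qquad\mathcal A_{m+1}=\{k:\Gamma_k(m)\le8\eta_m\}\quad(m<M),\qquad\mathcal A_{M+1}=\{k:\Delta_k=0\}.
$$

We claim that these sets are decreasing, and that every agent $i$ accurate for epoch $m\le M$ satisfies

$$
\mathcal A_{m+1}\subseteq\mathcal S_{i,m}\subseteq\mathcal A_m.\tag{10}
$$

This is clear for $m=0$. Let $m\ge1$ and $k\in\mathcal A_{m+1}$. Then $\Gamma_k(m-1)\le8\eta_m=4\eta_{m-1}$, by monotonicity if $m<M$ and because $\Delta_k=0$ if $m=M$. In particular, $k\in\mathcal A_m$.

An accurate agent computes each $\Gamma_{k'}(m-1)$ with error at most $2\eta_{m-1}$ and compares it with $6\eta_{m-1}$. It therefore keeps every arm of $\mathcal A_{m+1}$, so its set is nonempty, and it keeps no arm outside $\mathcal A_m$. This proves (10).

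**A recursion for the largest gap.** Let $\bar\Delta_m=\max_{k\in\mathcal A_m}\Delta_k$ and $x_m=n_m\bar\Delta_m$. Fix $m<M$, and let $s$ be the largest power of two not exceeding $n_m/|\mathcal A_m|$. Then $s>n_m/(2|\mathcal A_m|)$ and $s\in\mathcal L_m$.

By (10), each accurate agent has pulled every arm of $\mathcal A_{m+1}$ at least $s$ times by the middle of epoch $m$. For $k\in\mathcal A_{m+1}$, it follows that

$$
U_k(m)\le\mu_k+\phi_m+2c(s),\qquad L_k(m)\ge\mu_k-\phi_m-2c(s).
$$

Apply the first inequality to $k$ and the second to an optimal arm. This gives $8\eta_m\ge\Gamma_k(m)\ge\Delta_k-2\phi_m-4c(s)$. Maximizing over $k$ and multiplying by $n_{m+1}=2n_m$, we obtain

$$
x_{m+1}\le16\gamma+4n_m\phi_m+8\sqrt{2\ell n_m|\mathcal A_m|}.
$$

If $\bar\Delta_m>0$, the arithmetic–geometric mean inequality bounds the last term by $x_m/4+128\ell|\mathcal A_m|/\bar\Delta_m$. The sequence $\bar\Delta_m$ is nonincreasing. For every $r\le M$ with $\bar\Delta_r>0$, we may therefore iterate to get

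$$
x_r\le4^{-r}n_0+\sum_{m<r}4^{m+1-r}\Big(16\gamma+4n_m\phi_m+\frac{128\,\ell\,|\mathcal A_m|}{\bar\Delta_m}\Big).\tag{11}
$$

**Summing the regret.** Put $\theta_r=1-|\mathcal A_{r+1}|/|\mathcal A_r|\in[0,1]$. Since $\theta_r\le\log(|\mathcal A_r|/|\mathcal A_{r+1}|)$, we have $\sum_{r\le M}\theta_r\le\log K$.

Suppose $i$ is accurate for epoch $m$. Each suboptimal arm of $\mathcal S_{i,m}$ lies in $\mathcal A_r\setminus\mathcal A_{r+1}$ for exactly one $r\in\{m,\dots,M\}$. The arms with a given $r$ form at most a fraction $\theta_r$ of $\mathcal S_{i,m}$. For $r=m$, this fraction is $1-|\mathcal A_{m+1}|/|\mathcal S_{i,m}|\le\theta_m$ by (10). For $r>m$, the claim follows from $\mathcal A_r\subseteq\mathcal S_{i,m}$.

Each active arm is pulled at most $\lceil2n_m/|\mathcal S_{i,m}|\rceil\le3n_m/|\mathcal S_{i,m}|$ times in the epoch. The regret of $i$ over its accurate epochs is thus at most

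$$
3\sum_{m=0}^Mn_m\sum_{r=m}^M\theta_r\bar\Delta_r\le6\sum_{r=0}^M\theta_rx_r.\tag{12}
$$

For $m<r$, we have $\theta_r|\mathcal A_m|\le|\mathcal A_m\setminus\mathcal A_{r+1}|$. Every arm in this difference has $0<\Delta_k\le\bar\Delta_m$. Whenever $\bar\Delta_m>0$, it follows that

$$
\frac{\theta_r|\mathcal A_m|}{\bar\Delta_m}\le\sum_{k\in\mathcal A_m\setminus\mathcal A_{r+1}}\frac1{\Delta_k}.
$$

Let $m_k$ be the last index with $k\in\mathcal A_{m_k}$. A suboptimal arm $k$ occurs in this sum only when $m\le m_k\le r$, and the weights $4^{m+1-r}$ of these pairs total at most $4(4/3)^2<8$. Multiplying (11) by $\theta_r$ and summing over $r$ now gives

$$
\sum_r\theta_rx_r\le\frac43n_0+\frac{64}3\gamma\log K+\frac{16}3\sum_mn_m\phi_m+1024\,\ell\sum_{k:\Delta_k>0}\frac1{\Delta_k}.
$$

Substitute this into (12), take expectations and use (9). Since $n_0=\mathcal O(K+\gamma_0+\gamma\log K)$, the lemma follows. ∎

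**Proof of Theorem 5.3.** Insert the three pairs of parameters from Lemma 5.1 into Lemma 5.2. ∎

**Proof of Corollary 5.4.** For the complete graph, take $\Lambda=\lambda=N$, which gives $\rho=1+2/(Np)$. For an expander of maximum degree $d$, take $\Lambda=2d$, which gives $\rho=\mathcal O(1/p)$. The grid has $D\le2\sqrt N$ and the cycle has $D\le N/2$. Now apply Theorem 5.3. ∎

**Proof of Theorem 5.7.** Consider two instances whose rewards agree at every agent outside a nonempty set $B$. Run the algorithm on both with the same graphs and the same internal randomness. By induction on $t$, each agent outside $R_t(B)$ has the same history through round $t$ in both runs, because its neighbors in $\mathcal G_t$ lie outside $R_{t-1}(B)$. Agent $i$ therefore pulls the same arm in both runs in every round $t\le\tau(B,i)$.

Write $\tau=\tau(B,i)$. By (F1), $\mathbb P(\tau>T+t)\le\mathbb P(\tau>T)\mathbb P(\tau>t)$. Summing over $t\ge0$ gives $\mathbb E\tau\le\mathbb E\min\{T,\tau\}+\mathbb P(\tau>T)\mathbb E\tau$. Since $T\ge2\tau_{\max}\ge2\mathbb E\tau$, Markov's inequality yields

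$$
\mathbb E\min\{T,\tau(B,i)\}\ge\tfrac12\mathbb E\,\tau(B,i).\tag{13}
$$

**Parts (a) and (b).** For $a\in\{1,2\}$, let instance $a$ give reward $1$ when an agent in $B$ pulls arm $a$, and reward $0$ otherwise. Every arm has gap $|B|/N$ in at least one of the two instances. By (13), every agent $i$ satisfies

$$
\mathrm{Reg}^{(1)}_{i,T}+\mathrm{Reg}^{(2)}_{i,T}\ge\frac{|B|}{2N}\mathbb E\,\tau(B,i).
$$

Summing over $i$ and choosing the worse instance proves (b). For (a), take a pair $(i,B)$ attaining $h$. Its gap is $|B|/N\ge h/\tau_{\max}=\Omega(1/\log N)$ by Lemma A.6(a).

**Part (c).** On the complete graph, take $|B|=\lfloor N/2\rfloor$. Each $i\notin B$ has $\mathbb E\tau(B,i)\ge\max\{1,1/(4eNp)\}$ by Lemma A.6(b), and part (b) gives the claim.

On the grid, let $B$ be the first $\lfloor\sqrt N/2\rfloor$ columns. On the cycle, let $B$ be an arc of $\lfloor N/2\rfloor$ vertices. In both cases, $\Omega(N)$ agents are at distance $\Omega(D)$ from $B$. Apply Lemma A.6(b) and part (b).

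**Part (d).** We may assume $d\ge2$. If $K<8d$, use part (b) with $|B|=\lfloor N/2\rfloor$ and Lemma A.6(b) with $r=1$.

Otherwise put $r=\lfloor\log_d(K/8)\rfloor\ge1$. Partition $\mathcal V$ into sets $Z_1,\dots,Z_{K-1}$, each of size at most $\lceil N/(K-1)\rceil\le4N/K$. Let $V_k$ be the set of agents at distance less than $r$ from $Z_k$. Then $|V_k|\le4Nd^r/K\le N/2$.

Let arm $K$ give reward $1$ at every agent. For $k<K$, let arm $k$ give reward $1$ on $V_k$ and $0$ elsewhere. All positive gaps are at least $1/2$. Permute the arm labels uniformly at random.

Fix $i\in Z_k$, and pair each labeling with the one that exchanges the labels of arms $k$ and $K$. The two instances in a pair agree on $V_k$ and have different optimal labels. In every round $t\le\tau(\mathcal V\setminus V_k,i)$, agent $i$ takes the same action in both, so it is wrong in at least one. By (13) and Lemma A.6(b), its regret averaged over labelings is at least

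$$
\frac18\,\mathbb E\,\tau(\mathcal V\setminus V_k,i)\ge\frac r{32edp}.
$$

Summing over $i$ shows that some labeling has global regret at least $Nr/(32edp)=\Omega_d(N\log K/p)$. ∎
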